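# Every Coalition at Once: (1 − 1/e)-Strong Equilibria for Interchangeable Products in a Social Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several companies launch interchangeable products in a social network at the same time. Each has a budget of unit-cost seeds, and a contested node is awarded in proportion to the seeds placed on it. Carnes, Nagarajan, Wild and van Zuylen showed that one company facing known rivals can efficiently obtain about 63% of its best response, and they raised the simultaneous game as a further question. We show that every company and every coalition can have this guarantee at once. There is a distribution on the nodes, depending only on the diffusion model and the total budget, such that if all seeds are drawn from it independently, every coalition earns in expectation at least $1-1/e$ of what its best joint deviation would earn. This holds whenever best responses are monotone submodular problems and a new seed never helps an existing one. In both models of Carnes et al., the factor $1-1/e-\varepsilon$ is attained in randomized polynomial time. On directed networks no larger constant is attainable unless NP = RP. In the same two models, if every company has at least two seeds, we also compute pure strategies that are stable against all coalitions up to a constant factor.

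**Categories and Subject Descriptors**

F.2 [**Analysis of Algorithms and Problem Complexity**]; J.4 [**Social and Behavioral Sciences**]: Economics

**General Terms**

Algorithms, Economics, Theory

**Keywords**

Viral Marketing, Strong Equilibrium, Submodular Functions, Voronoi Games

## 1. INTRODUCTION

A viral marketing campaign gives a product to a few consumers and relies on them to pass it on. Kempe, Kleinberg and Tardos [16] showed that a monopolist can choose these consumers so as to reach a $1-1/e-\varepsilon$ fraction of the largest possible audience. Carnes et al. [5], and independently Bharathi, Kempe and Salek [2], obtained the same factor for a follower who knows which consumers its rival has chosen.

Advice to a follower does not settle how a market should behave. Once the follower has responded, its rival wants to move, and the responses may cycle forever. For this reason Carnes et al. closed by asking about equilibria and about the game in which the companies move simultaneously. Companies may also act together, by dividing territory or pooling their budgets. We therefore ask: "Can one recommend strategies to all companies so that no group of them gains much by ignoring the recommendation?"

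The groups want different things. The coalition of all companies wants the seeds spread out, whereas a small company wants to crowd into the richest part of the network. Nash equilibria serve only the second interest. There are networks in which every Nash equilibrium reaches about half of the consumers that a cartel could reach.

In this paper we show that these interests can be reconciled with no loss beyond the one a monopolist already suffers. All companies draw their seeds privately from one distribution. Every coalition is then within a factor $1-1/e$ of its best response. The companies need no shared randomness, and they need not know how the rest of the budget is divided. Expected market shares are exactly proportional to budgets, and expected total adoption is at least $1-1/e$ of the optimum.

The proof runs a continuous greedy process in which the deviating coalition grows over time. Small coalitions are served first and large ones last. In that order, the progress made for one coalition also counts for the next.

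Section 2 reviews earlier work and Section 3 defines the game. Section 4 proves the main theorems. Section 5 gives limits on the guarantee and treats pure strategies, and Section 6 lists what remains open.

## 2. BACKGROUND

Throughout, $\alpha=1-1/e$.

**Submodular maximization:** The differential inequality in our proof is modeled on the continuous greedy method of Vondrák [22]. The upper bound (1) below is the extension $f^*$ of Calinescu, Chekuri, Pál and Vondrák [4].

Apart from Brouwer's theorem and Hoeffding's inequality, we use two results without proof. First, for every $\varepsilon>0$ it is NP-hard to distinguish set systems in which $K$ sets cover all elements from those in which no $K$ sets cover more than an $\alpha+\varepsilon$ fraction [10]. Second, a $\Lambda$-Lipschitz convex function on a simplex, if it can be evaluated to any precision in polynomial time, can be minimized to additive error $\gamma$ in time polynomial in the dimension, $\log\Lambda$ and $\log(1/\gamma)$ [14].

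**Equilibria of competitive diffusion:** Bharathi et al. [2] bound the price of anarchy by 2, following Vetta [21]. Goyal and Kearns [13] study efficiency and market shares under general adoption rules, and we use their rule for contested nodes. These results describe equilibria without computing them. Pure equilibria can fail to exist even in Voronoi games on graphs [8]. Li et al. [17] use equilibrium analysis to select among seeding algorithms. Frongillo et al. [12] characterize equilibria of location games with sufficiently many single-location players. Stability against coalitions goes back to Aumann [1]. We know of no published guarantee above $1/2$ for all coalitions in these games, even as an existence statement.

**Stable lotteries:** The chance that a candidate beats several independent samples from a lottery is convex in the lottery. This fact is used in committee selection by Charikar et al. [6], building on [7, 15]. A related property defines the socially concave games of Even-Dar, Mansour and Nadav [9]. We use it for computation. Our result on pure strategies adapts the iterated sampling of Jiang, Munagala and Wang [15].

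**Our results:** For interchangeable products and unit-cost seeds, an $\alpha$-strong equilibrium exists in every submodular model (Theorem 1). An $(\alpha-\varepsilon)$-strong equilibrium can be computed in every efficient list model (Theorem 2), a class that contains both models of [5]. The constant is optimal for polynomial-time algorithms on directed networks unless NP = RP, and it is unconditionally optimal for symmetric strategies (Theorem 3). With at least two seeds per company, pure strategies achieve a constant factor in efficient list models (Theorem 4).

## 3. MODELING SIMULTANEOUS COMPETITION

The network has a node set $V$ with $|V|=n$. Company $i$ has an integer budget $k_i\ge1$, and $K=\sum_i k_i$. Each company places at most $k_i$ *seeds* on nodes, with repetition allowed. A node that holds several seeds picks one uniformly at random and adopts its owner's product. The products then diffuse. We treat seeds as distinguishable and write $S+T$ for the union of two collections of seeds.

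For a seed $a$ in a collection $Z$, let $\varphi(a,Z)\ge0$ be the expected number of adoptions that descend from $a$. The products are *interchangeable*: $\varphi$ depends on where the seeds are, but not on who owns them. The payoff of seeds $S$ against rival seeds $T$ is
$$f(S|T)=\sum_{a\in S}\varphi(a,S+T).$$

A profile of independent mixed strategies is a *$\beta$-strong equilibrium* if the following holds for every nonempty coalition $Q$. Let $S$ and $T$ be the random seeds of the members and the nonmembers. Then
$$\mathbb E\,f(S|T)\ \ge\ \beta\,\mathbb E\,f(O|T)$$
for every collection $O$ of at most $\sum_{i\in Q}k_i$ seeds.

Since total payoffs are compared, side payments are allowed. By averaging, so is joint randomization within the coalition. As usual in a simultaneous game, the deviators know the other strategies but do not see their random outcomes. Coalitions of size one give the definition of a $\beta$-approximate Nash equilibrium.

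### 3.1 Submodular models

We call a model *submodular* if it has two properties.

- **(A1)** Adding a seed to $Z$ does not increase $\varphi(a,Z)$ for any $a\in Z$.
- **(A2)** For every $T$, the function $f(\cdot|T)$ is monotone and submodular. That is, the gain $f(S+v|T)-f(S|T)$ from a new seed at $v$ is nonnegative and does not increase as $S$ grows.

Property (A2) is the one that makes the follower's problem approximable. It also lets us assume that a deviating coalition uses its whole budget.

In a submodular model every exact Nash equilibrium is $\frac12$-strong, by Vetta's argument [21]. Split $O$ into parts $O_i$ of size at most $k_i$. By (A2),
$$f(O|T)\le f(S|T)+\sum_{i\in Q}\big[f(S+O_i|T)-f(S|T)\big].$$
By (A1), the $i$th bracket is at most the payoff of company $i$ when it alone switches to $O_i$. Its expectation is thus at most that company's equilibrium payoff.

### 3.2 List models

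A *list* is an ordered subset of $V$. A *list model* is a finite collection of lists with nonnegative weights. Each list gives its weight to the first seeded node on it, if there is one, and the seeds on that node share the weight equally.

It helps to break ties explicitly. Give each seed an independent uniform priority $\xi\in(0,1)$. A seed on the $j$th node of a list has *position* $j-1+\xi$ in that list, and a seed on an unlisted node has position $\infty$. The seed of least finite position wins the list.

Every list model is submodular. Indeed, fix a list and the priorities. A new seed cannot turn a loser into a winner, which gives (A1). The collection $S$ wins exactly when it contains a listed seed that precedes all of $T$, which gives (A2).

A list model is *efficient* if it arises as follows. Each consumer $u\in V$ draws a random list that contains $u$ and can be sampled in polynomial time. The weight of a list is the expected number of consumers who draw it. In such a model, any nonempty collection of seeds produces at least one adoption.

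In both models of [5], each edge is independently *active* with a given probability, and distances are measured along active edges. In the *distance-based model*, a consumer copies a uniformly random nearest seeded node. In the *wave propagation model*, a consumer at distance $d\ge1$ from the seeded nodes copies a uniformly random active neighbor at distance $d-1$ from them. Consumers whom no seed can reach adopt nothing.

The following observation is in the spirit of reverse sampling [3, 18].

LEMMA 1. *On directed and undirected networks, the distance-based and wave propagation models are efficient list models.*

PROOF. Condition on the active edges. In the distance-based model, $u$ lists the nodes that can reach it in order of distance, with ties ordered uniformly at random.

In the wave model, each node independently and uniformly orders the neighbors that have an active edge to it. Consider walks that start at $u$ and follow active edges backwards. Compare two walks by length, and then by the order of the node at which they first part. Let $u$ list nodes in the order of the first walks that end at them.

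Suppose the set $I$ of seeded nodes is at distance $d\ge1$ from $u$. The first seeded node on the list ends the first walk from $u$ to $I$. This walk steps to the earliest, in $u$'s order, of the neighbors at distance $d-1$ from $I$. It then follows the first walk from that neighbor to $I$. The continuation depends only on the orders at nodes at distance less than $d$ from $I$. So the neighbor is uniform and independent of the continuations, which is the wave recursion.

Applying the same rule with $I$ equal to each single node computes the list in polynomial time. □

Voronoi games on graphs are the case of the distance-based model in which all edges are active.

## 4. APPROXIMATE STRONG EQUILIBRIA

Let $\Delta$ be the simplex of distributions on $V$. For $x\in\Delta$, the *$x$-profile* places every seed independently according to $x$.

Let $W(x)$ be the expected total adoption under this profile. By symmetry, any $k$ of the seeds earn $kW(x)/K$ in expectation. For $1\le k\le K$ define
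$$F_k(R;x)=\mathbb E\,f(R|T),$$
where $T$ consists of $K-k$ independent seeds drawn from $x$. A coalition with budget $k$ that deviates to $O$ earns $F_k(O;x)$.

For $y\in\Delta$ define
$$M_k(y;x)=\min_{|R|<K}\Big\{F_k(R;x)+k\sum_{v\in V}y_v\big[F_k(R+v;x)-F_k(R;x)\big]\Big\}.\tag{1}$$
This is a minimum of finitely many polynomials, so it is continuous in $x$.

THEOREM 1. *In every submodular model and for every $K$, there is an $x\in\Delta$ such that the $x$-profile is a $(1-1/e)$-strong equilibrium for every division of the $K$ seeds among companies.*

PROOF. Lemma 3 below gives an $x$ with $\alpha M_k(y;x)\le kW(x)/K$ for all $k$ and $y$. Let $O$ have $k$ seeds, and let $y_v$ be the fraction of them placed on $v$. By (A2), for every $R$,
$$F_k(O;x)\le F_k(R+O;x)\le F_k(R;x)+k\sum_v y_v\big[F_k(R+v;x)-F_k(R;x)\big].$$
Hence $\alpha F_k(O;x)\le\alpha M_k(y;x)\le kW(x)/K$. □

THEOREM 2. *In every efficient list model, and for $\varepsilon,\eta\in(0,1)$, a randomized algorithm finds an $x\in\Delta$ such that, with probability at least $1-\eta$, the $x$-profile is a $(1-1/e-\varepsilon)$-strong equilibrium for every division of the $K$ seeds. It runs in time polynomial in the input size, $K$, $1/\varepsilon$ and $\log(1/\eta)$.*

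PROOF. Put $\delta=\varepsilon/(3K)$ and
$$m=\big\lceil n^2\delta^{-2}\big(K\ln(2n)+\ln(2/\eta)\big)\big\rceil.$$
Sample $m$ lists independently, each from a uniformly random consumer, and give each weight $n/m$. Hats denote quantities in this sampled model.

There are at most $(2n)^K$ placements of pairs $(S,T)$ with $|S|+|T|=K$. For each, $\hat f(S|T)$ is an average of $m$ independent variables in $[0,n]$ with mean $f(S|T)$. By Hoeffding's inequality, with probability at least $1-\eta$,
$$|\hat f(S|T)-f(S|T)|\le\delta\quad\text{for all such pairs}.\tag{2}$$

Apply Lemma 5 below to the sampled model with $\gamma=\delta/n$. For every $O$ with $k$ seeds, the resulting $x$ satisfies
$$\alpha F_k(O;x)\le\alpha\hat F_k(O;x)+\delta\le\frac kK\hat W(x)+2\delta\le\frac kKW(x)+3\delta.$$
Since $W(x)\ge1$, the right side is at most $(1+\varepsilon)kW(x)/K$. Finally, $\alpha/(1+\varepsilon)\ge\alpha-\varepsilon$. □

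### 4.1 Serving small coalitions first

The central step shows that any weighted collection of deviations can be answered on average.

Fix pairs $(k_1,y^1),\dots,(k_J,y^J)$ with $1\le k_1\le\dots\le k_J\le K$ and $y^j\in\Delta$. In this subsection the $k_j$ are coalition budgets. For a probability vector $w=(w_1,\dots,w_J)$ put
$$z_j=\ln\big(1+(e-1)(w_1+\dots+w_j)\big),\qquad x(w)=\sum_{j=1}^J(z_j-z_{j-1})\,y^j.$$
Then $0=z_0\le\dots\le z_J=1$. So $x(w)\in\Delta$, and it depends continuously on $w$.

LEMMA 2. *In a submodular model, $x=x(w)$ satisfies*
$$\frac{W(x)}K\ \ge\ \alpha\sum_{j=1}^Jw_j\,\frac{M_{k_j}(y^j;x)}{k_j}.$$

PROOF. Number the seeds $1,\dots,K$ and generate them independently. Seed $a$ receives a uniform time $\tau_a\in(0,1]$. If $\tau_a\in(z_{j-1},z_j]$, it is placed according to $y^j$. The locations are thus independent samples from $x$.

Let $S(k,z)$ consist of the seeds $a\le k$ with $\tau_a\le z$. Let $T(k)$ consist of all the seeds $a>k$, whatever their times. Define
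$$\Psi_k(z)=\frac1k\,\mathbb E\,f\big(S(k,z)\,|\,T(k)\big)=\frac1k\,\mathbb E\,F_k\big(S(k,z);x\big).$$
This is the payoff per seed of a coalition that has launched only its early seeds, against rivals who have launched all of theirs. We have $\Psi_k(0)=0$ and $\Psi_k(1)=W(x)/K$.

*Enlarging the coalition.* By symmetry among the first $k$ seeds,
$$\Psi_k(z)=\mathbb E\Big[\mathbf 1\{\tau_1\le z\}\;\varphi\big(1,\,S(k,z)+T(k)\big)\Big].$$
If $k\le k'$, then $S(k',z)+T(k')$ is obtained from $S(k,z)+T(k)$ by deleting the late seeds among $k+1,\dots,k'$. So (A1) gives
$$\Psi_k(z)\le\Psi_{k'}(z)\qquad(k\le k').\tag{3}$$

*Advancing time.* Let $k=k_j$ and $z\in(z_{j-1},z_j)$, and write $F=F_k(\cdot\,;x)$. The first $k$ seeds are independent, and each is either unlaunched or launched at some node. As $z$ increases, the probability of being unlaunched falls at rate 1. The probability of being launched at $v$ rises at rate $y^j_v$. With $R=S(k-1,z)$, the product rule gives
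$$k\Psi_k'(z)=\mathbb E\Big[k\sum_vy^j_v\big(F(R+v)-F(R)\big)\Big]\ \ge\ M_k(y^j;x)-\mathbb E\,F(R),$$
where the inequality is (1). Since $R\subseteq S(k,z)$ and $F$ is monotone, $\mathbb E\,F(R)\le k\Psi_k(z)$. Therefore
$$\big(e^z\Psi_k(z)\big)'\ge e^z\,M_k(y^j;x)/k.$$
We integrate over the interval and use $e^{z_j}-e^{z_{j-1}}=(e-1)w_j$ to obtain
$$e^{z_j}\Psi_{k_j}(z_j)\ \ge\ e^{z_{j-1}}\Psi_{k_j}(z_{j-1})+(e-1)\,w_j\,\frac{M_{k_j}(y^j;x)}{k_j}.\tag{4}$$

For $j\ge2$, inequality (3) gives $\Psi_{k_j}(z_{j-1})\ge\Psi_{k_{j-1}}(z_{j-1})$. The inequalities (4) therefore telescope to
$$e\,\frac{W(x)}K\ge(e-1)\sum_jw_j\,\frac{M_{k_j}(y^j;x)}{k_j}.\qquad\square$$

LEMMA 3. *In a submodular model there is an $x\in\Delta$ such that $\alpha M_k(y;x)\le kW(x)/K$ for all $1\le k\le K$ and all $y\in\Delta$.*

PROOF. Each pair $(k,y)$ defines a closed subset of the compact set $\Delta$. It therefore suffices to satisfy finitely many pairs, which we sort as above. Put
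$$g_j(w)=\alpha\,\frac{M_{k_j}(y^j;x(w))}{k_j}-\frac{W(x(w))}K,\qquad g_j^+=\max(g_j,0).$$
Lemma 2 says that $\sum_jw_jg_j(w)\le0$ for every $w$.

Following Nash [19], consider the continuous map
$$w_j\longmapsto\frac{w_j+g_j^+(w)}{1+\sum_ig_i^+(w)}$$
on probability vectors. By Brouwer's theorem it has a fixed point $w$. Suppose that $s=\sum_ig_i^+(w)>0$. Then $w_j=g_j^+(w)/s$ for every $j$, so $\sum_jw_jg_j(w)>0$, a contradiction. Hence $g_j(w)\le0$ for all $j$. □

### 4.2 A convex program for list models

Two obstacles to computation remain. Lemma 3 uses a fixed point, and finding a coalition's best deviation is NP-hard. In list models a single relaxation removes both.

Consider a list of length $\ell$. For $x\in\Delta$ and $0\le s\le\ell$, let $x[s]$ be the probability that a seed drawn from $x$ has position at most $s$. This quantity is linear in $x$, and continuous and piecewise linear in $s$.

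Let $\theta$ be the least position among $K-k$ independent seeds from $x$, or $\theta=\ell$ if none of them is listed. Define
$$L_k(y;x)=\sum_{\text{lists}}\text{weight}\cdot\mathbb E\,\min\big(1,\;k\,y[\theta]\big).$$

LEMMA 4. *In a list model:*

1. *If $O$ has $k$ seeds and $y$ is their empirical distribution, then $F_k(O;x)\le L_k(y;x)$.*
2. *$L_k(y;x)\le M_k(y;x)$ for all $x,y\in\Delta$.*
3. *$L_k$ is concave in $y$ and convex in $x$, and $W$ is concave.*

PROOF. It suffices to treat one list of weight 1.

For part 1, condition on $\theta$. The expected number of seeds of $O$ with position below $\theta$ is $k\,y[\theta]$. So $O$ wins with probability at most $\min(1,k\,y[\theta])$.

For part 2, fix $R$ in (1), and condition on $\theta$ and on the priorities of $R$. If some seed of $R$ has position below $\theta$, the expression in braces contributes 1. Otherwise it contributes $k\,y[\theta]$. Both values are at least $\min(1,k\,y[\theta])$.

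For part 3, concavity in $y$ is immediate from the definition. Put $H(s)=\min(1,k\,y[s])$, which is continuous and nondecreasing with $H(0)=0$. For $s<\ell$ we have $\Pr[\theta>s]=(1-x[s])^{K-k}$. Fubini's theorem gives
$$\mathbb E\,H(\theta)=\int_0^\ell(1-x[s])^{K-k}\,dH(s).\tag{5}$$
The integrand is convex in $x$, and the measure $dH$ does not depend on $x$. Finally, the list contributes $1-(1-x[\ell])^K$ to $W(x)$, which is concave. □

LEMMA 5. *Given an explicit list model of total weight $\omega$, an integer $K$ and $\gamma>0$, one can find in time polynomial in the input size, $K$ and $1/\gamma$ an $x\in\Delta$ such that*
$$\alpha F_k(O;x)\le\frac kKW(x)+\gamma\omega\qquad\text{whenever }1\le|O|=k\le K.$$

PROOF. Define
$$\Gamma(x)=\max_{1\le k\le K}\ \max_{y\in\Delta}\Big\{\alpha L_k(y;x)-\frac kKW(x)\Big\}.$$
By Lemma 4(3), $\Gamma$ is convex. By Lemmas 3 and 4(2), its minimum is at most 0.

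The functions $L_k$ and $W$ are $\omega K$-Lipschitz in each argument in the $\ell_1$ norm. They can be evaluated exactly, because (5) is a sum of at most $\ell$ integrals of powers of linear functions. For each $k$ the inner problem is a concave maximization over $\Delta$. So $\Gamma$ can be evaluated to any precision in polynomial time.

A second use of convex minimization finds an $x$ with $\Gamma(x)\le\gamma\omega$. Lemma 4(1) completes the proof. □

## 5. LIMITS AND PURE STRATEGIES

We first show that the constant cannot be raised in general, and that neither exact Nash equilibria nor pure strategies can attain it.

THEOREM 3. *The following hold in both models of [5], with all edges active.*

1. *Fix $\varepsilon>0$. Unless NP = RP, no randomized polynomial-time algorithm outputs, with probability at least $2/3$, polynomial-time samplers for an $(\alpha+\varepsilon)$-strong equilibrium on every directed network. This holds for two companies, and also for companies with one seed each.*
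2. *On $K$ isolated nodes, if $K$ companies with one seed each use the same mixed strategy, the profile is not $\beta$-strong for any $\beta>1-(1-1/K)^K$.*
3. *For every $K$ there is an undirected network on which no Nash equilibrium of $K$ single-seed companies is $\beta$-strong for any $\beta>(K+1)/(2K)$.*
4. *On a directed cycle with $n>k$ nodes, two companies with $k$ seeds each have no pure $\beta$-approximate Nash equilibrium for any $\beta>n/(2(n-k))$.*

PROOF. For part 1, take an instance of the coverage problem of Section 2 with $m$ elements and gap $\varepsilon/4$. Create a node for each set and $\mu=\lceil4K/\varepsilon\rceil$ nodes for each element. Direct an edge from each set to all copies of its elements. Divide the $K$ seeds among the companies in any way.

If no $K$ sets cover more than an $\alpha+\varepsilon/4$ fraction of the elements, every placement reaches at most $(\alpha+\varepsilon/4)\mu m+K\le(\alpha+\varepsilon/2)\mu m$ nodes. If $K$ sets cover everything, the coalition of all companies can reach $\mu m$ nodes. An $(\alpha+\varepsilon)$-strong equilibrium then reaches at least $(\alpha+\varepsilon)\mu m$ nodes in expectation, and never more than $(1+\varepsilon/4)\mu m$. So a sample exceeds $(\alpha+\varepsilon/2)\mu m$ with probability at least $\varepsilon/2$. This distinguishes the two cases with one-sided error.

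For part 2, expected adoption is $\sum_v(1-(1-x_v)^K)\le K(1-(1-1/K)^K)$, while the coalition of all companies can reach $K$ nodes.

For part 3, take a star with $K$ leaves together with $K-1$ isolated nodes. If $j\le K-1$ rivals choose leaves, the center pays at least $(K+1-j)/(K-j)>1$. So no equilibrium uses an isolated node, and adoption is at most $K+1$. The optimum is $2K$.

For part 4, some company earns at most $n/2$. By seeding the successor of each of its rival's nodes, it wins every node that the rival has not seeded. It then earns at least $n-k$. □

Pure strategies nevertheless achieve a constant factor once companies have a seed to spare. Some seeds guard the market against entry, and the others collect revenue.

THEOREM 4. *In an efficient list model, suppose that $r=\sum_i\lfloor k_i/2\rfloor\ge1$. Then a pure $\frac{r}{600K}$-strong equilibrium exists and can be found with high probability in randomized polynomial time. In particular, if every company has at least two seeds, the factor is at least $1/1800$.*

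In an explicit list model, let $\mathrm{cov}(G)$ be the weight of the lists that meet a node set $G$. For $v\notin G$, the *lobby* of $v$ consists of the lists that contain $v$ and place it before every node of $G$.

PROOF. Pass to the sampled model of Theorem 2 with $\delta=1/(100K)$, and assume (2). By Lemma 6 below, find a set $G$ of at most $r$ nodes for which every lobby has weight at most $182\,\mathrm{cov}(G)/r$. Let $c_g$ be the weight of the lists whose first node in $G$ is $g$.

Place one *guard* seed on each node of $G$, taking at most $\lfloor k_i/2\rfloor$ guards from company $i$. Call the other seeds *earners*. Place the earners one at a time, each on a node $g\in G$ that maximizes $c_g/(n_g+1)$, where $n_g$ is the current number of seeds on $g$.

Let $t$ be the value of this maximum after all seeds are placed. The maximum never increases, so every earner receives at least $t$. Moreover,
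$$\mathrm{cov}(G)=\sum_gc_g\le t(K+|G|)\le\tfrac32Kt.$$
An additional seed would receive at most $t$ on a node of $G$. Elsewhere it would receive at most $182\,\mathrm{cov}(G)/r\le273Kt/r$.

Consider a coalition with $k$ seeds $S$, facing seeds $T$. It has at least $k/2$ earners, so its payoff $P=\hat f(S|T)$ is at least $kt/2$. By (A2) and then (A1), every deviation $O$ with $k$ seeds satisfies
$$\hat f(O|T)\le P+\sum_{a\in O}\hat\varphi(a,S+T+a)\le P+\frac{273Kkt}{r}\le\frac{547K}{r}\,P.$$

It remains to undo the sampling. By (2), $\mathrm{cov}(G)\ge1-\delta$. Hence $P\ge(1-\delta)/(3K)\ge30\delta$. The true payoff is thus at least $29P/30$, and the true value of the deviation is at most $548KP/r$. Their ratio is at least $r/(600K)$. If every $k_i\ge2$, then $r\ge K/3$. □

LEMMA 6. *In an explicit list model and for every $r\ge1$, one can find in expected polynomial time a nonempty set $G$ of at most $r$ nodes such that every lobby has weight at most $182\,\mathrm{cov}(G)/r$.*

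PROOF. If $r<13$, take a single node of largest coverage. Otherwise let $q$ be the largest power of two with $13q\le r$, so that $q>r/26$.

First choose $q$ nodes greedily for coverage. Let $U_0$ be the lists that they meet, and let $\omega\le\mathrm{cov}(G)$ be the weight of $U_0$. The greedy gains do not increase. So the lists outside $U_0$ contribute at most $\omega/q$ to any lobby.

Now run rounds $j=0,\dots,\log_2q$, with $q_j=q/2^j$. Round $j$ starts with a collection $U_j$ of weight $\omega_j\le\omega/10^j$. Apply Lemma 5 to $U_j$ with $q_j+1$ seeds and $\gamma=1/(4q_j)$. This gives a distribution $x$ such that one seed on any node wins expected weight at most $2\omega_j/q_j$ against $q_j$ samples from $x$.

For a list of length $\ell$, let $s^*$ be the largest $s\le\ell$ with $x[s]\le1/(2q_j)$. Draw $6q_j$ seeds from $x$. Call the list *settled* if $s^*=\ell$ or if some drawn seed has position at most $s^*$. A list is unsettled with probability at most $(1-1/(2q_j))^{6q_j}\le e^{-3}<1/20$. So with probability at least $1/2$ the unsettled lists weigh at most $\omega_j/10$. Repeat the draw until this happens. Then add the drawn nodes to $G$, and let $U_{j+1}$ be the unsettled lists.

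Suppose that a list settled in round $j$ lies in the lobby of $v$. Then every seed on $v$ has position at most $s^*$. It therefore beats $q_j$ samples from $x$ with probability at least $(1-1/(2q_j))^{q_j}\ge1/2$. Such lists consequently weigh at most
$$4\omega_j/q_j\le4\cdot5^{-j}\,\omega/q.$$

Summing over the rounds gives at most $5\omega/q$. The lists left after the last round weigh at most $\omega/q$. Every lobby therefore weighs at most $7\omega/q\le182\,\mathrm{cov}(G)/r$. Finally, $|G|\le q+\sum_j6q_j\le13q\le r$. □

## 6. CONCLUDING REMARKS

In the models of [5], the factor known for a single follower is available to all coalitions simultaneously. The proof uses interchangeability and equal seed costs in an essential way, since every seed is drawn from the same distribution. We prove nothing about products of different quality or about node-dependent costs.

Three further questions remain. First, our hardness result uses directed networks. On undirected networks a monopolist can do slightly better than $1-1/e$ [20], and we do not know whether an efficiently computable strong equilibrium can. Second, Theorem 1 holds in all submodular models, but our algorithm needs the convexity of list models.

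Third, Theorem 4 gives no guarantee when every company has a single seed. A constant factor in that case is closely related to the question of Fish, Gonczarowski and Hart [11] on stable menus of public goods, and we leave it open.
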